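\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\proof}{\noindent{\bf Proof.} }
\newcommand{\qed}{\hspace*{\fill}$\blacksquare$\medskip}
\title{Exact coincidence and a cube-root law\\ for the seamless $L_0$ quantile estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The seamless $L_0$ penalty is a continuous substitute for the $L_0$ penalty. We ask how far the resulting quantile estimator lies from the best subset estimator that it imitates. For a Gaussian design with $s_n\to\infty$ nonzero coefficients, and with no moment condition on the errors, the answer depends on a number $M_n$ of order $ns_n\lambda_n\gamma_n$, where $\lambda_n,\gamma_n$ are the tuning parameters. We first prove that the two estimators are exactly equal with probability $\E\exp(-\sqrt{2/\pi}\,M_n/\chi_3)+o(1)$. We then show that, for $(\log n)^{3/2}\ll M_n\ll s_n^{3/2}$, their standardized distance is equivalent to $(9\pi/8)^{1/6}M_n^{2/3}/(nf(0))$, where $f$ is the error density. This is of larger order than the bias induced by the penalty. The crossover to the classical bias formula is explicit. Finally, we determine when the tuning parameters minimize the BIC criterion.
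\end{abstract}
\textit{Keywords:} Quantile regression, seamless $L_0$ penalty, best subset, random linear program, Kac--Rice formula, BIC criterion.\\
\textit{MSC}: Primary 62E20; secondary 62J05, 90C31.

\section{Introduction}
Consider the linear model
\[
Y_i=X_i^t\beta^0+\varepsilon_i,\qquad i=1,\dots,n,
\]
where $\beta^0\in\R^{d_n}$ has support $\A^0$, of cardinality $s_n$. For $\tau\in(0,1)$ and $\rho_\tau(r)=r(\tau-\one_{r<0})$, Ciuperca (2015) estimates $\beta^0$ by a global minimizer $\widehat\beta_n$ of
\begin{equation}\label{Q}
Q_n(\beta)\equiv\frac1{2n}\sum_{i=1}^n\rho_\tau(Y_i-X_i^t\beta)+\sum_{j=1}^{d_n}p_n(\beta_j),\qquad
p_n(x)\equiv\frac{\lambda_n}{\log2}\log\Big(\frac{|x|}{|x|+\gamma_n}+1\Big).
\end{equation}
Here $p_n$ is the seamless $L_0$ penalty of Dicker et al.\ (2013). As $\gamma_n\downarrow0$, the total penalty tends to $\lambda_n\|\beta\|_0$, which defines the best subset estimator (see Chen and Lee, 2020). When that estimator selects $\A^0$, it is the oracle estimator $\widetilde\beta_n$, that is, the unpenalized regression quantile computed on $\A^0$. In this paper we ask what is changed by replacing the $L_0$ penalty with its seamless version: what is $\widehat\beta_n-\widetilde\beta_n$?

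For least squares, the normal equations give the answer. The difference is the gradient of the penalty multiplied by an inverse Gram matrix, so it is never zero and is essentially linear in $\gamma_n$. We show that both conclusions fail for the check loss.

In the literature on quantile regression with concave penalties, exact equality with the oracle estimator is obtained for SCAD and MCP because these penalties are constant away from zero (Wang et al., 2012; Fan et al., 2014). The seamless $L_0$ penalty is strictly increasing in $|x|$, and for it Ciuperca (2015) studies sparsity and asymptotic normality. In optimization, it is known that a small enough perturbation of a linear program does not move its solution (Mangasarian and Meyer, 1979), and that concave approximations of $\|\cdot\|_0$ become exact past some data-dependent threshold (Bradley et al., 1998; Rinaldi et al., 2010). These results do not give the size or the law of the threshold. For a fixed number of parameters, Knight (2002, 2008) describes the observations interpolated by a regression quantile and the fine structure of the loss around it.

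For a growing number of parameters, Bahadur representations (He and Shao, 2000; Belloni et al., 2019) come with remainder bounds no smaller than $(s_n/n)^{3/4}$. Exact risk formulas are known when $s_n$ is proportional to $n$ (El Karoui et al., 2013; Donoho and Montanari, 2016; Thrampoulidis et al., 2018), at the scale of the estimation error. The phenomena found here occur at the much smaller distances between $1/n$ and $s_n/n$.

We obtain three regimes, in terms of a number $M_n\asymp ns_n\lambda_n\gamma_n$.
\begin{itemize}
\item The equality $\widehat\beta_n=\widetilde\beta_n$ has probability tending to one if and only if $M_n\to0$. We find its limiting probability when $M_n$ converges.
\item For $(\log n)^{3/2}\ll M_n\ll s_n^{3/2}$, the distance is proportional to $\gamma_n^{2/3}$, and the standardized difference is asymptotically orthogonal to the bias of the penalty.
\item The difference is equivalent to that bias only when $M_n\gg s_n^{3/2}$.
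\end{itemize}
The second regime is established by a first moment computation over the vertices of the loss. Kac--Rice computations for smooth empirical risks are due to Maillard et al.\ (2020) and Asgari et al.\ (2025). Here the loss is piecewise linear, and the relevant exponents may be much smaller than the dimension, so that we can afford to lose only polynomial factors. A cubic relation between cost and displacement was predicted, for combinatorial optimization problems, by Aldous and Percus (2003).

We now fix the notation. The positive constants $c,C$ do not depend on $n$ and may change from line to line. We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, and ``w.h.p.'' for ``with probability tending to one''. The variable $G$ is standard normal, $\chi_3$ is the norm of a standard normal vector of $\R^3$, and $\phi_{k,\sigma}$ is the density of ${\cal N}(0,\sigma^2I_k)$. We often drop the index $n$.

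Section 2 contains the two main theorems. Section 3 applies the first of them to the BIC criterion. The lemmas are stated and proved in Section 4.

\section{Seamless $L_0$ quantile estimator}
In this section we compare $\widehat\beta_n$ with $\widetilde\beta_n$. On the errors and the design we suppose:\\
\textit{(A1)} The $\varepsilon_i$ are i.i.d., with distribution function $F$ and $F(0)=\tau$. In a neighborhood of zero, $F$ has a positive Lipschitz density $f$.\\
\textit{(A2)} The $X_i$ are i.i.d.\ ${\cal N}(0,\Sigma)$ and independent of the errors. The eigenvalues of $\Sigma$ are bounded away from $0$ and $\infty$.\\
On the coefficients and the tuning parameters we suppose, for some $a\in(0,1/2)$:\\
\textit{(A3)} $c_1\le|\beta^0_j|\le c_2$ for all $j\in\A^0$, with constants $c_1,c_2>0$.\\
\textit{(A4)} $s_n\to\infty$ and $s_n=O(n^a)$.\\
\textit{(A5)} $\lambda_n\sqrt{n/d_n}\to\infty$, $\lambda_n\sqrt{s_n}\to0$ and $n\sqrt{s_n}\,\lambda_n\gamma_n=O(n^a)$.

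The bound on the model size and the lower bound on $\lambda_n$ are those of Ciuperca (2015). The upper bound on $\lambda_n$ keeps the null model from beating the true one. Assumption (A5) implies $s_nd_n/n\to0$ and $\gamma_n\to0$.

Let $\Sigma_0$ be the block of $\Sigma$ indexed by $\A^0$. For $\beta$ supported on $\A^0$, put
\[
x_i\equiv\Sigma_0^{-1/2}X_{i,\A^0},\qquad u\equiv\Sigma_0^{1/2}(\beta-\beta^0)_{\A^0},\qquad L(u)\equiv\sum_{i=1}^n\rho_\tau(\varepsilon_i-x_i^tu).
\]
By Lemma \ref{loc}, w.h.p.\ $\widehat\beta_n$ has support $\A^0$ and $\widetilde\beta_n$ is a best subset estimator. We denote the corresponding values of $u$ by $\widehat u$ and $\widetilde u$. W.h.p.\ both are interior to the ball $\V\equiv\{u;\ \|u\|\le\sqrt{s/n}\,\log n\}$. Define
\[
v\equiv-2n\,\Sigma_0^{-1/2}\big(p_n'(\beta^0_j)\big)_{j\in\A^0},\qquad M_n\equiv\sqrt{s_n}\,\|v\|.
\]
The classical bias formula predicts $\widehat u-\widetilde u\approx v/(nf(0))$. Since
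\[
p_n'(x)=\frac{\lambda_n\gamma_n\,\mathrm{sgn}(x)}{(\log2)(2|x|+\gamma_n)(|x|+\gamma_n)},
\]
we have $\|v\|\asymp n\sqrt s\,\lambda_n\gamma_n=O(n^a)$ and $M_n\asymp ns\lambda_n\gamma_n$.

Let $\widehat v$ be defined like $v$, with $\widehat\beta_n$ in place of $\beta^0$. We have $|p_n''(x)|\le C\lambda_n\gamma_n$ for $|x|\ge c_1/2$, and $\|\widehat u\|=O_\PP(\sqrt{s/n})$. Together with the first order condition for (\ref{Q}), this gives
\begin{equation}\label{kkt}
\widehat v\in\partial L(\widehat u)\ \text{ w.h.p.},\qquad \|\widehat v-v\|=O_\PP(n^{-1/2}\|v\|).
\end{equation}

Both proofs use a local model for $L$ around $\widetilde u$. For an integer $N$, let
\begin{equation}\label{model}
\cL(\delta)\equiv\sum_{i=1}^{s+N}g_i(x_i^t\delta),\qquad g_i(y)\equiv(y-t_i)_+-U_iy.
\end{equation}
For $i\le s$, we take $t_i=0$ and $U_i$ uniform on $[0,1]$. For $i>s$, we take $U_i=0$ and $t_i$ uniform on $[0,N/2]$. Write $U=(U_1,\dots,U_s)$, let $\X$ be the matrix with rows $x_1^t,\dots,x_{s+N}^t$, and let $\X_0$ consist of its first $s$ rows. Under the law $\PP_N$, all these variables are independent and the entries of $\X$ are standard normal. We define $\QQ_N$ by
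\[
d\QQ_N/d\PP_N\equiv(\det\X_0)^2/s!\,.
\]
Lemma \ref{palm} shows that $L$, recentered at $\widetilde u$ and rescaled, is described by (\ref{model}) under $\QQ_N$.

The first theorem gives the probability that the seamless penalty returns exactly the oracle estimator.

\begin{theorem}\label{th1}
Under assumptions (A1)--(A5), we have $\PP[\widehat\beta_n=\widetilde\beta_n]-\Pi(M_n)\to0$, where
\[
\Pi(M)\equiv\E\exp\Big(-\sqrt{\frac2\pi}\,\frac M{\chi_3}\Big).
\]
In particular, $\PP[\widehat\beta_n=\widetilde\beta_n]$ tends to one if and only if $ns_n\lambda_n\gamma_n\to0$, and to zero if and only if $ns_n\lambda_n\gamma_n\to\infty$.
\end{theorem}
\proof Passing to a subsequence, we suppose that $M_n\to M\in[0,\infty]$. By Lemma \ref{palm}, w.h.p.
\[
\partial L(\widetilde u)=\{\X_0^tb;\ U+b\in[0,1]^s\},
\]
and the law of $(\X_0,U)$ is within $o(1)$, in total variation, of its law under $\QQ_N$. Put $b=(\X_0^t)^{-1}v$ and $\widehat b=(\X_0^t)^{-1}\widehat v$. By (\ref{kkt}), $\widehat u$ minimizes the convex function $L(u)-\widehat v^{\,t}u$. Hence, w.h.p.,
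\begin{equation}\label{sand}
U+\widehat b\in(0,1)^s\ \Longrightarrow\ \widehat u=\widetilde u\ \Longrightarrow\ U+\widehat b\in[0,1]^s.
\end{equation}

We now compute under $\QQ_N$. The law of $\X_0$ is invariant under left and right multiplication by orthogonal matrices. Take $v$ along the first axis. Then $\|b\|=\|v\|/R$, where $R$ is the distance from the first column of $\X_0$ to the span of the others. Under $\PP_N$, $R$ is distributed as $|G|$ and is independent of these other columns. Since $(\det\X_0)^2$ is $R^2$ times their Gram determinant, $R$ is distributed as $\chi_3$ under $\QQ_N$. By left invariance, $b=\|v\|\Theta/R$, with $\Theta$ uniform on the unit sphere and independent of $R$. Moreover $s^{-1/2}\sum_i|\Theta_i|\to\sqrt{2/\pi}$ in probability. Therefore
\begin{equation}\label{stay}
\QQ_N\big[U+b\in[0,1]^s\big]=\E\prod_{i=1}^s(1-|b_i|)_+\longrightarrow\Pi(M),
\end{equation}
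with $\Pi(\infty)=0$. For $M<\infty$ we used $\|b\|\to0$ in probability, and for $M=\infty$ the bound $(1-x)_+\le e^{-x}$.

It remains to replace $b$ by $\widehat b$. Since $\E\chi_3^{-2}=1$, the squared Frobenius norm of $\X_0^{-1}$ has mean $s$ under $\QQ_N$. By (\ref{kkt}) and (A4),
\[
\|\widehat b-b\|=O_\PP(M_n/\sqrt n)=o_\PP(M_n/s).
\]
Under $\QQ_N$, the probability that some $U_i+b_i$ lies within $\epsilon/s$ of $\{0,1\}$ is at most $4\epsilon$. For $M<\infty$, the theorem thus follows from (\ref{sand}) and (\ref{stay}).

For $M=\infty$, fix $M'<\infty$. By (\ref{sand}) and the convexity of the cube, $\widehat u=\widetilde u$ implies $U+(M'/M_n)\widehat b\in[0,1]^s$ for large $n$. By the preceding argument, the probability of this event tends to $\Pi(M')$. We conclude by letting $M'\to\infty$.\qed

\begin{remark}\label{rem1}
Ciuperca (2015) takes $\gamma_n=O(d_n^{1/2}n^{-3/2})$. Then $M_n=O(\lambda_n\sqrt{s_n}\sqrt{s_nd_n/n})\to0$. In our setting, this choice therefore gives $\widehat\beta_n=\widetilde\beta_n$ w.h.p.
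\end{remark}

The second theorem gives the distance between the estimators once they have separated. Consider the function
\[
H(q)\equiv\tfrac13\,\E\big[|qG|^3-(|qG|-1)_+^3\big],\qquad q>0.
\]
The expression $\frac13[x^3-(x-1)_+^3]$ equals $x^3/3$ for $x\le1$ and $x^2-x+1/3$ for $x\ge1$. It follows that, as $q$ runs from $0$ to $\infty$,
\begin{equation}\label{H}
H(q)/q^2\ \text{ increases strictly from $0$ to $1$},\qquad H(q)/q^3\ \text{ decreases from }\tfrac23\sqrt{2/\pi}\text{ to }0.
\end{equation}
In particular $H(q)\asymp\min(q^2,q^3)$. Let $\ell_n$ be the solution of
\[
s_n^2\,H(\ell_n/s_n)=\|v\|^2 .
\]
By (\ref{H}), $\|v\|\le\ell_n\le C(s+\|v\|)$.

\begin{theorem}\label{th2}
Suppose that (A1)--(A5) hold and that $\min(s_n,M_n^{2/3})/\log n\to\infty$. Then the vector $\Delta_n\equiv nf(0)\,\Sigma_0^{1/2}(\widehat\beta_n-\widetilde\beta_n)_{\A^0}$ satisfies
\begin{equation}\label{main}
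\|\Delta_n\|=\ell_n(1+o_\PP(1)),\qquad v^t\Delta_n=\|v\|^2(1+o_\PP(1)).
\end{equation}
Consequently:\\
(i) If $M_n=o(s_n^{3/2})$, then $\|\Delta_n\|=(9\pi/8)^{1/6}M_n^{2/3}(1+o_\PP(1))$, and $\|\Delta_n\|/\|v\|\to\infty$ in probability.\\
(ii) The bias formula $\|\Delta_n-v\|=o_\PP(\|v\|)$ holds if and only if $M_n/s_n^{3/2}\to\infty$.
\end{theorem}
\proof We first study $L_v(u)\equiv L(u)-v^tu$. We use the objects $\cF,N,\nu,{\cal R}$ of Lemma \ref{palm}. By part (iii) of that lemma, probabilities concerning $\cL$ may be computed under $\QQ_N$, conditionally on $\cF$, up to an error $o(1)$. Choose $\delta$ uniformly among the minimizing vertices of $\cL(\delta)-v^t\delta$. By Lemma \ref{cavity}, $\delta$ exists w.h.p.\ and satisfies both relations (\ref{main}) in place of $\Delta_n$.

Under $\QQ_N$, the law of $\delta$ is invariant under the rotations that fix $v$. The direction of its component orthogonal to $v$ is thus uniform, conditionally on $\cF$. W.h.p.\ we also have $\max_i\|x_i\|\le C\sqrt{s\log n}$ and $\max_i|x_i^tv|\le C\|v\|\sqrt{\log n}$. Concentration on the sphere and a union bound give, w.h.p.,
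\[
\max_{i\in{\cal R}}|x_i^t\delta|\le C\|\delta\|\log n\le C(s+\|v\|)\log n<N/2 .
\]
So the nonnegative sum over ${\cal R}$ in (\ref{local}) vanishes at $\delta$. Since $\|\delta\|/\nu=o_\PP(n^{-1/2})$, w.h.p.\ the point $u^*\equiv\widetilde u+\delta/\nu$ belongs to $\V$ and minimizes $L_v$ on $\V$.

We return to the seamless penalty. By (\ref{kkt}), $L_v(\widehat u)-L_v(u^*)\le(\widehat v-v)^t(\widehat u-u^*)$. Comparing this with the lower bound of Lemma \ref{growth}, we get
\[
n\|\widehat u-u^*\|=O_\PP\big(s\|\widehat v-v\|\big)=O_\PP\big(sn^{-1/2}\|v\|\big)=o_\PP(\|v\|).
\]
As $\nu/(nf(0))\to1$ and $\|v\|\le\ell_n$, relations (\ref{main}) follow.

Finally, $H(\ell_n/s)=M_n^2/s^3$. In case (i), $\ell_n/s\to0$, and (\ref{H}) gives $\frac23\sqrt{2/\pi}\,\ell_n^3\sim M_n^2$ and $\|v\|/\ell_n\to0$. For (ii), relations (\ref{main}) give $\|\Delta_n-v\|^2=\ell_n^2(1+o_\PP(1))-\|v\|^2$. By (\ref{H}), $\|v\|/\ell_n\to1$ if and only if $\ell_n/s\to\infty$.\qed

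\begin{remark}
In case (i), the component of $\Delta_n$ along $v$ is the classical bias, but the whole vector is longer by a factor of order $s_n^{1/2}M_n^{-1/3}$. When $M_n\to\infty$ and $\min(s_n,M_n^{2/3})=O(\log n)$, Theorem \ref{th1} shows that the estimators differ, but we do not determine their distance. The proofs of both theorems use the Gaussian design.
\end{remark}

\section{Tuning parameter selection}
In this section we consider the BIC criterion of Ciuperca (2015). Let $(S_n)$ satisfy $d_n/(S_n\log n)\to0$ and $s_nS_n\log n/n\to0$, and put
\[
BIC(\beta)\equiv\log\Big(\frac1n\sum_{i=1}^n\rho_\tau(Y_i-X_i^t\beta)\Big)+\frac{\log n}nS_n\|\beta\|_0 .
\]
Let $\widehat\beta_\A(\lambda,\gamma)$ be the seamless $L_0$ quantile estimator computed on the index set $\A$ with tuning parameters $\lambda,\gamma>0$. The criterion is minimized over $\lambda$, $\gamma$ and $|\A|\le k_n$, for some $k_n\ge s_n$. Theorem 3 of Ciuperca (2015) asserts, for the range of $\gamma_n$ in Remark \ref{rem1}, that the minimum equals $BIC(\widehat\beta_n)$ w.h.p. The next theorem gives the exact range of tuning parameters for which this equality holds in our setting.

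\begin{theorem}\label{th3}
Suppose that (A1)--(A5) hold and that $\E|\varepsilon_1|<\infty$. W.h.p.\ the minimum of $BIC(\widehat\beta_\A(\lambda,\gamma))$ is attained, and every minimizing triple $(\A,\lambda,\gamma)$ returns $\widetilde\beta_n$. Moreover,
\[
\PP\Big[\min_{|\A|\le k_n,\ \lambda,\gamma>0}BIC(\widehat\beta_\A(\lambda,\gamma))=BIC(\widehat\beta_n)\Big]-\Pi(M_n)\longrightarrow0 .
\]
\end{theorem}
\proof We first show that w.h.p.\ $\widetilde\beta_n$ is the unique minimizer of $BIC$ on $\R^{d_n}$. By Lemma \ref{loc}(i) and the law of large numbers, $L(\widetilde u)/n\to\E\rho_\tau(\varepsilon_1)\in(0,\infty)$ in probability. We distinguish three cases, in each of which the bounds are uniform in $\beta$.

If the support of $\beta$ strictly contains $\A^0$, Lemma \ref{loc}(i) gives
\[
BIC(\beta)-BIC(\widetilde\beta_n)\ge-O_\PP(d_n/n)+S_n\log n/n,
\]
which is positive w.h.p. If the support misses an element of $\A^0$, then $\|\beta-\beta^0\|\ge c_1$, and the same lemma bounds the difference from below by $c-s_nS_n\log n/n>0$. If the support is $\A^0$, we use that $\widetilde u$ is the unique minimizer of $L$ (Lemma \ref{palm}).

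Next, Theorem \ref{th1}, applied to the variables of $\A^0$, shows that $\widehat\beta_{\A^0}(\lambda_n,n^{-2})=\widetilde\beta_n$ w.h.p. This proves the first assertion. It also shows that, up to an event of vanishing probability, the equality in the statement holds if and only if $\widehat\beta_n=\widetilde\beta_n$. We conclude by Theorem \ref{th1}.\qed

\section{Lemmas}
Assumptions (A1)--(A5) are in force throughout this section. The first lemma follows from standard arguments.

\begin{lemma}\label{loc}
(i) Let $\A$ be $\A^0$ or $\{1,\dots,d\}$, let $k=|\A|$, and put $D(\theta)\equiv\sum_i[\rho_\tau(\varepsilon_i-X_{i,\A}^t\theta)-\rho_\tau(\varepsilon_i)]$. There is $c>0$ with the following property. For every $\epsilon>0$ there is $K\ge1$ such that, for large $n$, with probability at least $1-\epsilon$,
\[
D(\theta)\ge cn\min(\|\theta\|,\|\theta\|^2)\qquad\text{whenever }\|\theta\|\ge K\sqrt{k/n}.
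\]
Moreover, $|\inf D|=O_\PP(k)$.\\
(ii) W.h.p.\ every minimizer of $Q_n$ has support $\A^0$. The same holds with the penalty $\lambda_n\|\beta\|_0$. Also, $\|\widehat u\|+\|\widetilde u\|=O_\PP(\sqrt{s/n})$.
\end{lemma}
\proof \textit{(i)} For $\|\theta\|\le1$,
\[
\E D(\theta)=n\E\int_0^{X_{1,\A}^t\theta}[F(r)-F(0)]\,dr\asymp n\|\theta\|^2 .
\]
Since $\rho_\tau$ is $1$-Lipschitz, symmetrization and contraction give $\E\sup_{\|\theta\|\le r}|D-\E D|\le Cr\sqrt{nk}$. By Markov's inequality, $D\ge cnr^2$ on all the spheres of radii $r=2^jK\sqrt{k/n}\le1$, $j\ge0$, except with probability $C/K$. As $D$ is convex and $D(0)=0$, the first claim follows. The same estimates give $\sup|D|=O_\PP(k)$ on the ball of radius $2K\sqrt{k/n}$. This proves the second claim. By convexity, it also shows that $D$ is $O_\PP(\sqrt{nk})$-Lipschitz on the ball of radius $K\sqrt{k/n}$.

\textit{(ii)} Put $\theta=\beta-\beta^0$. The number of $j\in\A^0$ with $|\theta_j|>c_1/2$ is at most $\min(s,C\|\theta\|^2)\le C\sqrt s\min(\|\theta\|,\|\theta\|^2)$, and each of them lowers the penalty by at most $\lambda_n$. Every other $j\in\A^0$ lowers it by at most $C\lambda_n\gamma_n|\theta_j|$. Thus, by (A5),
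\[
2n[Q_n(\beta)-Q_n(\beta^0)]\ge D(\theta)-o(n)\min(\|\theta\|,\|\theta\|^2)-o(\sqrt n)\|\theta\| .
\]
By (i), all minimizers satisfy $\|\theta\|=O_\PP(\sqrt{d/n})$, so w.h.p.\ their supports contain $\A^0$.

Let $\theta'$ be the part of $\theta$ outside $\A^0$. Since $p_n(x)\ge c\lambda_n|x|$ for $|x|\le1$, replacing $\theta'$ by zero lowers $2nQ_n$ by at least $(cn\lambda_n-O_\PP(\sqrt{nd}))\|\theta'\|$. By (A5), $\theta'=0$ w.h.p. The rates now follow from (i) with $\A=\A^0$. The argument also applies to the $L_0$ penalty, which corresponds to $\gamma_n=0$.\qed

For the next two lemmas we split the sample. Choose $c_0>0$ such that $f$ is positive and Lipschitz on $[-c_0,c_0]$ and $p_0\equiv\PP[|\varepsilon_1|\le c_0]<1$. Put $J=\{i;\ |\varepsilon_i|\le c_0\}$, $\psi(r)=\tau-\one_{r<0}$, and
\[
L_J(u)\equiv\sum_{i\in J}\rho_\tau(\varepsilon_i-x_i^tu),\qquad w\equiv\sum_{i\notin J}\psi(\varepsilon_i)x_i .
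\]
By (A4), $\max_i\sup_{u\in\V}|x_i^tu|\to0$ in probability. So, w.h.p.,
\begin{equation}\label{split}
L(u)=L_J(u)-w^tu+\text{const}\qquad\text{on }\V .
\end{equation}
We condition on $J$ and on $(\varepsilon_i)_{i\notin J}$. The errors $(\varepsilon_i)_{i\in J}$ are then i.i.d., with density $f_J=f\one_{[-c_0,c_0]}/p_0$. The vector $w$ is ${\cal N}(0,\sigma^2I_s)$ and is independent of $L_J$. By the law of large numbers we may suppose that $|J|\sim np_0$ and $\sigma^2\asymp n$.

The next lemma is a version, in growing dimension and in total variation, of the description given by Knight (2002, 2008). Its change of variables goes back to Koenker and Bassett (1978).

\begin{lemma}\label{palm}
There are a $\sigma$-field $\cF$ and $\cF$-measurable $N$, $\nu$, ${\cal R}$ and $(x_i,t_i)_{i\in{\cal R}}$ such that the following hold w.h.p., after relabelling the observations and changing the signs of some $x_i$.\\
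(i) $\widetilde u$ is the unique minimizer of $L$, $\nu\sim nf(0)$ and $N\sim2f(0)(s+\|v\|)\log^2n$.\\
(ii) We have $t_i>N/2$ for $i\in{\cal R}$. There is a function $\cL$ of the form (\ref{model}) such that, whenever $\widetilde u+\delta/\nu\in\V$,
\begin{equation}\label{local}
\nu\big[L(\widetilde u+\delta/\nu)-L(\widetilde u)\big]=\cL(\delta)+\sum_{i\in{\cal R}}(x_i^t\delta-t_i)_+ .
\end{equation}
(iii) The conditional law of $(\X,U,(t_i)_{i\le s+N})$ given $\cF$ is within $o(1)$ of $\QQ_N$ in total variation.
\end{lemma}
\proof Since $w$ and the errors in $J$ have densities, a minimizer $u$ of $L_J(u)-w^tu$ is almost surely unique, and its residuals $r_i=\varepsilon_i-x_i^tu$, $i\in J$, vanish on a set $h$ of exactly $s$ indices. By (\ref{split}), Lemma \ref{loc} and convexity, w.h.p.\ this minimizer exists and is also the unique minimizer of $L$. The optimality condition is
\begin{equation}\label{opt}
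w+\sum_{i\in J}\psi_ix_i=0,
\end{equation}
where $\psi_i=\psi(r_i)$ for $i\notin h$, and $\psi_i=\tau-U_i$ with $U_i\in[0,1]$ for $i\in h$.

Let $\X_0$ have rows $x_i^t$, $i\in h$. For fixed $h$ and $(x_i)_{i\in J}$, the map $(u,(r_i)_{i\notin h},U)\mapsto((\varepsilon_i)_{i\in J},w)$ is almost everywhere injective, with Jacobian $(\det\X_0)^2$. The joint density of $(h,u,U,(x_i),(r_i))$ is therefore
\begin{equation}\label{dens}
(\det\X_0)^2\;\phi_{s,\sigma}\Big(\sum_{i\in J}\psi_ix_i\Big)\prod_{i\in J}\phi_{s,1}(x_i)\,f_J(r_i+x_i^tu).
\end{equation}

Put $W=(s+\|v\|)\log^2n/n$, and
\[
I=\{i\in J\setminus h;\ |r_i|\le W\},\qquad{\cal R}=J\setminus(h\cup I),\qquad N=|I|,\qquad\nu=N/(2W).
\]
Let $\cF$ be generated by the variables already conditioned on, together with $h$, $I$, $u$ and $(x_i,r_i)_{i\in{\cal R}}$. The slabs $\{(x,\varepsilon);\ |\varepsilon-x^tu'|\le W\}$ form a class of VC dimension $O(s)$. Uniformly in $u'\in\V$, the expected number of observations of $J$ in such a slab is equivalent to $2nf(0)W\gg s\log n$. By the relative VC inequality (Boucheron et al., 2005, Theorem 5.1), w.h.p.\ the actual numbers are uniformly equivalent to their expectations. Thus $N+s\sim2nf(0)W$, which gives (i).

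For (ii), use (\ref{opt}) and the identities
\[
\rho_\tau(r-y)-\rho_\tau(r)=-\psi(r)y+(\mathrm{sgn}(r)y-|r|)_+\quad(r\ne0),\qquad\rho_\tau(-y)=-(\tau-U_i)y+(y_+-U_iy).
\]
Then set $t_i=\nu|r_i|$ and replace $x_i$ by $\mathrm{sgn}(r_i)x_i$ for $i\in J\setminus h$.

We prove (iii) before these sign changes. Let $\PP'$ be the law under which $U$, $(x_i)_{i\in h\cup I}$ and $(r_i)_{i\in I}$ are independent, with $U$ uniform on $[0,1]^s$, the $x_i$ standard normal and the $r_i$ uniform on $[-W,W]$. Let $\QQ'$ have density $(\det\X_0)^2/s!$ with respect to $\PP'$. The sign changes and the rescaling carry $\QQ'$ to $\QQ_N$. Put
\[
S=\sum_{i\in{\cal R}}\psi_ix_i,\qquad S'=\sum_{i\in h\cup I}\psi_ix_i .
\]
W.h.p.\ every set of $N+s$ of the vectors $x_i$ forms a matrix of norm at most $C\sqrt{N\log n}$, by a union bound. Then $\|S'\|\le CN\sqrt{\log n}=o(\sqrt n)$. In view of (\ref{opt}), we may thus work on the $\cF$-measurable event where $N$ satisfies (i), $u\in\V$ and $\|S\|\le\sqrt{ns}\,\log n$.

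Let $\varphi$ be a Lipschitz function on $\R$ that equals $\log(f/f(0))$ on $[-c_0,c_0]$. By (\ref{dens}), the conditional density with respect to $\QQ'$ is proportional to $\one_{\cal E}\exp(A_1+A_2-A_3)$, where
\[
A_1=\sum_{i\in h\cup I}\big[\varphi(r_i+x_i^tu)-\E_{\PP'}\varphi(r_i+x_i^tu)\big],\qquad A_2=-\frac{S^tS'}{\sigma^2},\qquad A_3=\frac{\|S'\|^2}{2\sigma^2},
\]
and ${\cal E}$ is the event that $|r_i+x_i^tu|\le c_0$ for all $i\in h\cup I$. Under $\PP'$, the variables $A_1$ and $A_2$ are centered and sub-Gaussian, with variance proxy at most $CN(W^2+s\log^2n/n)$. This tends to zero because $a<1/2$. Also $\PP'[{\cal E}]\to1$.

Each of $A_1$, $A_2$ and ${\cal E}$ depends on the $x_i$ only through their projections on one fixed unit vector $e$. For such variables, the density of $\QQ'$ may be replaced by its conditional expectation $\|\X_0e\|^2/s$, which is bounded in $L^2(\PP')$. Hence, under $\QQ'$, $A_1$ and $A_2$ tend to zero in probability, $e^{4A_1}$ and $e^{4A_2}$ have bounded means, and $\QQ'[{\cal E}]\to1$. The same remark, applied to each coordinate of $S'$, gives $\E_{\QQ'}A_3\le CNs/n\to0$. So $\one_{\cal E}\exp(A_1+A_2-A_3)$ is bounded in $L^2(\QQ')$ and tends to one in probability. It therefore tends to one in $L^1(\QQ')$, which proves (iii).\qed

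Although $L$ is piecewise linear, it grows quadratically around a typical minimizer, with a constant smaller than that of its expectation by at most a factor of order $s$. The proof touches $L$ from below with paraboloids, as in the measure estimate of Savin (2007).

\begin{lemma}\label{growth}
For every $\epsilon>0$ there is $\theta>0$ such that, for large $n$, with probability at least $1-\epsilon$, there is $u^*\in\V$ with
\[
L_v(u)-L_v(u^*)\ge\frac{\theta n}{2s}\,\|u-u^*\|^2\qquad\text{for all }u\in\V .
\]
\end{lemma}
\proof Put $\kappa=\theta n/s$, with $\theta\le1$. We have $\kappa=o(n)$ and $\|v\|=o(\sqrt n)$. By Lemma \ref{loc}(i) and (\ref{split}), there is $K$, not depending on $\theta$, such that the following event has probability at least $1-\epsilon/3$ for large $n$: we have $\|w\|\le K\sqrt{ns}$, and every minimizer on $\V$ of
\[
L_J(u)-(w+v)^tu-\kappa\|u\|^2/2
\]
has norm at most $K\sqrt{s/n}$.

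Fix $L_J$, and let ${\cal G}$ be the set of values of $w$ for which this event occurs. The displayed function is strictly concave on each face of the arrangement of the hyperplanes $\{x_i^tu=\varepsilon_i\}$, $i\in J$. For $w\in{\cal G}$, its minimizers are therefore vertices. Let $u_w$ be the first of them in some fixed order, and put $\Psi(w)=w+\kappa u_w$. The minimality of $u_w$ can be rewritten as
\begin{equation}\label{touch}
L_J(u)-L_J(u_w)-(\Psi(w)+v)^t(u-u_w)\ge\kappa\|u-u_w\|^2/2,\qquad u\in\V .
\end{equation}
By (\ref{split}), the lemma thus holds as soon as $w\in\Psi({\cal G})$ with probability at least $1-2\epsilon/3$.

By (\ref{touch}), $\Psi(w)$ determines $u_w$, and hence $w$. So $\Psi$ is injective. Being a translation on each of finitely many pieces, it preserves Lebesgue measure. For $w\in{\cal G}$,
\[
\frac{\phi_{s,\sigma}(\Psi(w))}{\phi_{s,\sigma}(w)}\ge\exp\Big(-\frac{2\kappa\|w\|\|u_w\|+\kappa^2\|u_w\|^2}{2\sigma^2}\Big)\ge e^{-CK^2\theta}.
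\]
Hence $\PP[w\in\Psi({\cal G})\mid L_J]\ge e^{-CK^2\theta}\,\PP[w\in{\cal G}\mid L_J]$. It suffices to take expectations and to choose $\theta$ small.\qed

The last lemma contains the cube-root law. A vertex of $\cL$ is a point $\delta$ at which $x_i^t\delta=t_i$ for $s$ linearly independent rows.

\begin{lemma}\label{cavity}
Suppose that $N\asymp(s+\|v\|)\log^2n$ and that $m\equiv\min(s,M_n^{2/3})$ satisfies $m/\log n\to\infty$. Under $\QQ_N$, w.h.p.\ the function $\cL(\delta)-v^t\delta$ has a minimizing vertex, and all its minimizing vertices satisfy $\|\delta\|=\ell_n(1+o(1))$ and $v^t\delta=\|v\|^2(1+o(1))$.
\end{lemma}
\proof \underline{\textit{Step 1: crude bounds}}. Put $\bar\ell=(s+\|v\|)\log n$. W.h.p.\ the number of $i>s$ with $t_i\le\bar\ell$ is equivalent to $2\bar\ell\gg s$. By the VC inequality for half-spaces, uniformly on $\|\delta\|=\bar\ell$, a fixed positive fraction of these indices satisfy $x_i^t\delta\ge2\bar\ell$. Since all the $g_i$ are nonnegative, $\cL(\delta)\ge c\bar\ell^2>v^t\delta$ on this sphere. By convexity, the minimum is attained at a vertex, and all minimizers have norm at most $\bar\ell$. By (\ref{stay}), w.h.p.\ zero is not a minimizer.

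Almost surely, each vertex has $x_i^t\delta=t_i$ for exactly $s$ indices. A minimizing vertex $\delta\ne0$ therefore gives a triple $(\delta,y,b)$, with $y,b\in\R^{s+N}$, such that
\begin{equation}\label{sol}
y=\X\delta,\qquad\X^tb=v,\qquad b_i\in\partial g_i(y_i)\ \text{ for all }i,\qquad|\{i;\ y_i=t_i\}|=s .
\end{equation}
W.h.p.\ $\|\X\|\le n$ and $\min_{i>s}t_i\ge1/n$. As $y_i=t_i$ for some $i>s$, and $\|v\|\ge1/n$, we then have
\begin{equation}\label{tame}
n^{-2}\le\|\delta\|\le\bar\ell,\qquad n^{-2}\le\|b\|\le n .
\end{equation}
A triple satisfying (\ref{sol}) and (\ref{tame}) will be called a solution. Put $B=\|b\|^2$ and $T=b^ty$, so that $T=v^t\delta$. Each $b_iy_i$ is nonnegative, because $0\in\partial g_i(0)$.

The positive root $\eta_*$ of $B\eta^2+T\eta=s\|\delta\|^2$ lies in $[n^{-C},n^C]$. Round $\|\delta\|$ up to $\ell$, and $\eta_*$ down to $\eta$, on a geometric grid of ratio $1+n^{-C'}$. There are at most $n^C$ possible pairs $(\ell,\eta)$, all with $\ell\le2\bar\ell=o(N)$. Write $q=\ell/\eta$ and $\mu=s/\eta$. If $C'$ is large enough, then
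\begin{equation}\label{grid}
(\ell/\|\delta\|)^{s+N}\le2,\qquad(\eta B+T-\mu\|\delta\|^2)^2\le B\|\delta\|^2,\qquad B\le sq^2 .
\end{equation}
Fix a small $\epsilon>0$ and put $\varrho=\mu T/\|v\|^2$. We call a solution regular if
\begin{equation}\label{reg}
|\eta/s-1|\le\epsilon,\qquad|\varrho-1|\le\epsilon,\qquad\Big|\frac T{s^2H(\ell/s)}-1\Big|\le10\epsilon .
\end{equation}
By (\ref{H}), a regular solution has $v^t\delta=\|v\|^2(1+O(\epsilon))$ and $\|\delta\|=\ell_n(1+O(\epsilon))$.

Under $\PP_N$ we have $\E(\det\X_0)^4=s!\,(s+2)!/2$, so that $\QQ_N[\,\cdot\,]\le(s+2)\PP_N[\,\cdot\,]^{1/2}$. It is thus enough to prove that, uniformly in $(\ell,\eta)$, the expected number ${\cal I}$ under $\PP_N$ of irregular solutions with rounded values $(\ell,\eta)$ is at most $n^Ce^{-cm}$, where $c$ may depend on $\epsilon$.

\medskip
\noindent\underline{\textit{Step 2: the first moment}}. We use the Kac--Rice formula for an affine Gaussian field $Z(\xi)=A\xi+Z(0)$, with $A$ almost surely invertible (Aza\"is and Wschebor, 2009, Theorems 6.2 and 6.4). If $Z(\xi)$ has a density $p_\xi$ for each $\xi$ in an open set $O$, then, for a nonnegative function $\Upsilon$ of $\xi$ and of the underlying Gaussian variables,
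\[
\E\sum_{\xi\in O,\,Z(\xi)=0}\Upsilon(\xi)=\int_O\E\big[\Upsilon(\xi)\,|\det A|\ \big|\ Z(\xi)=0\big]\,p_\xi(0)\,d\xi .
\]
Condition on $U$ and $(t_i)$, and fix the set $h=\{i;\ y_i=t_i\}$. Since $\delta\ne0$, we have $t_h\ne0$. Let $\X_h$ consist of the rows of $\X$ in $h$.

Apply the formula first to $\delta\mapsto\X_h\delta-t_h$. Given $\X\delta=y$, the restriction $\X'$ of $\X$ to $\delta^\perp$ is a standard Gaussian matrix of size $(s+N)\times(s-1)$. The $b_i$ with $i\notin h$ are determined by $y$. Let $v'$ be the projection of $v$ on $\delta^\perp$. The equation $\X^tb=v$ says that $b_h$ lies in the hyperplane $\{b^ty=v^t\delta\}$, whose normal is $t_h$, and that $(\X')^tb=v'$.

Apply the formula a second time, to $b_h\mapsto(\X')^tb-v'$ on this hyperplane. The linear part is a square matrix $A$ of order $s-1$, and
\[
|\det\X_h|=|\det A|\,\|t_h\|/\|\delta\| .
\]
In a suitable orthonormal basis of $t_h^\perp$, conditioning on $(\X')^tb=v'$ affects only one column of $A$. That column has a mean of norm at most $\|v\|/\|b\|$ and a covariance at most the identity. The other columns are standard normal and independent of it. Hence
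\[
\E\big[(\det A)^2\ \big|\ (\X')^tb=v'\big]\le(s-2)!\,(s+\|v\|^2/B).
\]
For fixed $y$, the constraint $b^ty=v^t\delta$ is affine in $(b_h,\delta)$. We may therefore let $b_h$ vary freely and restrict $\delta$ to a hyperplane, at the cost of a factor $\|t_h\|/\|v\|$. Collecting the polynomial factors by (\ref{tame}), we bound the conditional expected number by
\begin{equation}\label{KR}
n^C(s-2)!\sum_h\int dy_{h^c}\,db_h\int_{v^t\delta=T}\phi_{s+N,\|\delta\|}(y)\,\phi_{s-1,\sqrt B}(v')\,d\delta .
\end{equation}
Here $b_i\in[-U_i,1-U_i]$ for $i\in h$, and the integration is restricted to the points where $\|\delta\|\le\ell$, (\ref{grid}) holds and (\ref{reg}) fails.

Put $z=y+\eta b$. Since $\|v'\|^2=\|v\|^2-T^2/\|\delta\|^2$ and $\eta\mu=s$, expanding the squares gives the identity
\[
\frac{\|y\|^2}{2\|\delta\|^2}+\frac{\|v'\|^2}{2B}
=\frac{\|z\|^2}{2\|\delta\|^2}+\frac{\|v-\mu\delta\|^2}{2B}-s-\frac{(\eta B+T-\mu\|\delta\|^2)^2}{2B\|\delta\|^2}.
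\]
By (\ref{grid}), the integrand of (\ref{KR}) is thus at most
\[
Ce^s\,\phi_{s+N,\ell}(z)\,(2\pi B)^{-(s-1)/2}\exp\big(-\|v-\mu\delta\|^2/(2B)\big).
\]
The integral of this bound over the whole hyperplane $\{v^t\delta=T\}$ is
\[
Ce^s\mu^{1-s}\,\phi_{s+N,\ell}(z)\exp\big(-\|v\|^2(1-\varrho)^2/(2B)\big).
\]
Next, $z$ determines $(y,b)$, and hence $h$, through
\begin{equation}\label{prox}
b_i=\text{the point of }[-U_i,1-U_i]\text{ nearest to }(z_i-t_i)/\eta,\qquad y_i=z_i-\eta b_i ,
\end{equation}
and $dy_{h^c}\,db_h=\eta^{-s}dz$. The exponential factors now cancel:
\[
(s-2)!\,e^s\mu^{1-s}\eta^{-s}=\mu\,(s-2)!\,(e/s)^s\le n^C .
\]
Let $N_-$ be the number of $i\le s$ with $y_i\ne t_i$, and $N_+$ the number of $i>s$ with $y_i=t_i$. The condition $|h|=s$ means that $N_-=N_+$. Using $B\le sq^2$ and averaging over $U$ and $(t_i)$, we obtain
\begin{equation}\label{dom}
{\cal I}\le n^C\,\E\big[\one_{N_-=N_+}\,\one_{\text{(\ref{reg}) fails}}\;e^{-\Xi}\big],\qquad\Xi\equiv\frac{\|v\|^2(1-\varrho)^2}{2sq^2}.
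\end{equation}
In this expectation $z_i=\ell G_i$, with independent standard normal $G_i$, and $(y,b)$ is given by (\ref{prox}). In particular, the pairs $(y_i,b_i)$ are independent.

\medskip
\noindent\underline{\textit{Step 3: the independent model}}. Put $p(q)=\E\min(q|G|,1)\asymp\min(q,1)$ and $k(x)=\int_0^1r(x-r)_+\,dr$. The variables $N_-$ and $N_+$ are binomial. Integrating over $U_i$ for $i\le s$, and over $t_i$ for $i>s$, we find
\begin{equation}\label{means}
\begin{gathered}
\E N_-=s\,p(q),\qquad\E N_+\sim\eta\,p(q),\\
\E T\sim s\eta\,\E k(q|G|)+\eta^2\,\E\big[k(q|G|)+(q|G|-1)_+^2\big].
\end{gathered}
\end{equation}
The equivalences are uniform in $(\ell,\eta)$, because the restriction $t_i\le N/2$ matters only when $G_i>N/(2\ell)$, and $N/\ell\to\infty$. Note that $2k(x)+(x-1)_+^2=\frac13[x^3-(x-1)_+^3]$. Thus, for $\eta=s$, the last expression in (\ref{means}) is $s^2H(q)$.

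Given $G_i$, the probability that $b_iy_i>0$ is at most $q|G_i|$ for $i\le s$, and at most $2\ell|G_i|/N$ for $i>s$. Also $|b_i|\le1$, and $y_i$ and $b_i$ never have opposite signs. Hence
\begin{equation}\label{tail}
0\le b_iy_i\le\eta\min(q|G_i|,q^2G_i^2),\qquad\sum_i\E\big[e^{G_i^2/4}\one_{b_iy_i>0}\big]\le C(sq+\ell).
\end{equation}
Put $m'=\max(s,\eta)\,p(q)$, and let $\epsilon_0>0$ be a small absolute constant. We show in three cases that the expectation in (\ref{dom}) is at most $Ce^{-cm}$.

\textit{Case 1: $m'\le\epsilon_0m$.} Then $p(q)\le\epsilon_0$, so $q\le1$ and $sq+\ell\le C\epsilon_0m$. By (\ref{tail}), the variable $V=\sum_iG_i^2\one_{b_iy_i>0}$ satisfies $\E e^{V/4}\le e^{C\epsilon_0m}$. So $V\le m$, except with probability $e^{-m/8}$. On this event, since $m^3\le M_n^2=s\|v\|^2$,
\[
\varrho\le\frac{sq^2m}{\|v\|^2}\le\frac{C\epsilon_0^2m^3}{M_n^2}\le\frac12,\qquad\text{and so}\qquad\Xi\ge\frac{M_n^2}{8s^2q^2}\ge cm .
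\]

\textit{Case 2: $m'>\epsilon_0m$ and $|\eta/s-1|>\epsilon$.} By (\ref{means}), the means of $N_-$ and $N_+$ are $O(m')$ and differ by at least $cm'$. Chernoff's bound gives $\PP[N_-=N_+]\le Ce^{-cm'}$.

\textit{Case 3: $m'>\epsilon_0m$ and $|\eta/s-1|\le\epsilon$.} Now $\ell\asymp sq\ge cm'$. Put $\omega=\eta\min(q,q^2)$. By (\ref{means}), $\E T\asymp s^2H(q)\asymp\omega\ell$. By (\ref{tail}), $b_iy_i\le\omega(1+G_i^2)$. For $|x|\le1/(8\omega)$, it follows that
\[
\log\E e^{x(T-\E T)}\le\frac{x^2}2\sum_i\E\big[(b_iy_i)^2e^{|x|b_iy_i}\big]\le Cx^2\omega^2\ell .
\]
Therefore $|T/\E T-1|\le\epsilon$, except with probability $2e^{-c\ell}$. On this event, (\ref{means}) and (\ref{H}) give the third inequality of (\ref{reg}). If (\ref{reg}) fails, we must then have $|\varrho-1|>\epsilon$, which implies $(1-\varrho)^2\ge\epsilon^2\varrho/2$. Thus
\[
\Xi\ge\frac{cT}{\eta q^2}\asymp\frac{sH(q)}{q^2}\asymp s\min(q,1)\asymp m' .
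\]

In all three cases ${\cal I}\le n^Ce^{-cm}$. Since $\epsilon$ is arbitrary, the lemma follows.\qed

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep1pt}
\item Aldous, D., Percus, A.G. (2003). Scaling and universality in continuous length combinatorial optimization. \textit{Proc. Natl. Acad. Sci. USA} 100, 11211--11215.
\item Asgari, K., Montanari, A., Saeed, B. (2025). Local minima of the empirical risk in high dimension: general theorems and convex examples. arXiv:2502.01953.
\item Aza\"is, J.-M., Wschebor, M. (2009). \textit{Level Sets and Extrema of Random Processes and Fields}. Wiley.
\item Belloni, A., Chernozhukov, V., Chetverikov, D., Fern\'andez-Val, I. (2019). Conditional quantile processes based on series or many regressors. \textit{J. Econometrics} 213, 4--29.
\item Boucheron, S., Bousquet, O., Lugosi, G. (2005). Theory of classification: a survey of some recent advances. \textit{ESAIM Probab. Stat.} 9, 323--375.
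\item Bradley, P.S., Mangasarian, O.L., Rosen, J.B. (1998). Parsimonious least norm approximation. \textit{Comput. Optim. Appl.} 11, 5--21.
\item Chen, L.-Y., Lee, S. (2020). Sparse quantile regression. arXiv:2006.11201.
\item Ciuperca, G. (2015). Model selection in high-dimensional quantile regression with seamless $L_0$ penalty. \textit{Statist. Probab. Lett.} 107, 313--323.
\item Dicker, L., Huang, B., Lin, X. (2013). Variable selection and estimation with the seamless-$L_0$ penalty. \textit{Statist. Sinica} 23, 929--962.
\item Donoho, D., Montanari, A. (2016). High dimensional robust M-estimation: asymptotic variance via approximate message passing. \textit{Probab. Theory Related Fields} 166, 935--969.
\item El Karoui, N., Bean, D., Bickel, P.J., Lim, C., Yu, B. (2013). On robust regression with high-dimensional predictors. \textit{Proc. Natl. Acad. Sci. USA} 110, 14557--14562.
\item Fan, J., Xue, L., Zou, H. (2014). Strong oracle optimality of folded concave penalized estimation. \textit{Ann. Statist.} 42, 819--849.
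\item He, X., Shao, Q.-M. (2000). On parameters of increasing dimensions. \textit{J. Multivariate Anal.} 73, 120--135.
\item Knight, K. (2002). Comparing conditional quantile estimators: first and second order considerations. Manuscript, University of Toronto.
\item Knight, K. (2008). Asymptotics of the regression quantile basic solution under misspecification. \textit{Appl. Math.} 53, 223--234.
\item Koenker, R., Bassett, G. (1978). Regression quantiles. \textit{Econometrica} 46, 33--50.
\item Maillard, A., Ben Arous, G., Biroli, G. (2020). Landscape complexity for the empirical risk of generalized linear models. \textit{Proc. Mach. Learn. Res.} 107; arXiv:1912.02143.
\item Mangasarian, O.L., Meyer, R.R. (1979). Nonlinear perturbation of linear programs. \textit{SIAM J. Control Optim.} 17, 745--752.
\item Rinaldi, F., Schoen, F., Sciandrone, M. (2010). Concave programming for minimizing the zero-norm over polyhedral sets. \textit{Comput. Optim. Appl.} 46, 467--486.
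\item Savin, O. (2007). Small perturbation solutions for elliptic equations. \textit{Comm. Partial Differential Equations} 32, 557--578.
\item Thrampoulidis, C., Abbasi, E., Hassibi, B. (2018). Precise error analysis of regularized M-estimators in high dimensions. \textit{IEEE Trans. Inform. Theory} 64, 5592--5628.
\item Wang, L., Wu, Y., Li, R. (2012). Quantile regression for analyzing heterogeneity in ultra-high dimension. \textit{J. Amer. Statist. Assoc.} 107, 214--222.
\end{list}}
\end{document}
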